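# Sample Complexity of Maximum Likelihood for Determining Structures of Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many samples maximum likelihood needs to recover the graph of a zero-field Ising model on $p$ variables. Degrees are at most $d$, and the unknown edge parameters have arbitrary signs and magnitudes in $[\lambda,\beta]$. We fix $B=d\beta$, let $d$ exceed a constant depending on $B$, and find a transition at $B=1$. If $B<1$, then $O(\lambda^{-2}\log p)$ samples suffice on every graph, which is optimal among all decoders up to a factor depending only on $B$. The same holds for the thresholded $\ell_1$-penalized likelihood. If $B>1$, with $d$ and $\lambda\le\beta/4$ fixed, maximum likelihood needs $\Theta(p)$ samples in the worst case, although other decoders need only $O(\log p)$.

## I. INTRODUCTION

In *graphical selection*, we observe $n$ samples from a Markov random field on $p$ variables and must determine its graph. Santhanam and Wainwright [18] pose the problem as choosing, within a class of bounded degree Ising models, the structure that fits the data best. Their motivating application is gene networks, where $n$ is far smaller than $p$.

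Read literally, this prescription is maximum likelihood. For trees it is the method of Chow and Liu [5]. For general graphs it is analyzed in [19] when the edge parameters are *known*, with a bound of order $d\lambda^{-2}\log p$. Here $d$ bounds the degrees, $\lambda$ is the smallest edge strength, and the total strength at a vertex is held bounded. For unknown parameters, [18] and [19] instead match covariances and state a bound of order $\lambda^{-4}\log p$. Every decoder needs order $\lambda^{-2}\log p$ samples [19].

Later work has concentrated on decoders that treat one neighborhood at a time. These succeed with $O(\log p)$ samples, first under an incoherence condition [17] and, more generally, for any fixed bounds on degrees and strengths [2], [3], [10], [20], [21]. They are often regarded as tractable substitutes for the likelihood, which is at least as efficient when $p$ is fixed [13].

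Much less is known about the likelihood itself when $n\ll p$. It couples all the parameters through the normalization constant, so small errors on many edges may accumulate on one. For the $\ell_1$-penalized likelihood [11], the recovery guarantee in [14] requires at least order $|E|^2\log p$ samples, where $E$ is the edge set. Cluster expansions give logarithmic bounds for related moment-based methods, even in quantum systems, but only at sufficiently high temperature [8], [12].

Does the best-fitting model have the right graph as soon as the data determine the graph? We show that, for large degrees, the answer changes at $B=1$, where $B$ is the degree bound times the largest allowed strength. Below this point, maximum likelihood meets the lower bound of [19] up to a constant, with no incoherence condition and no restriction on signs or cycles. Above it, if strengths may vary by a factor of four, there are models on which maximum likelihood needs linearly many samples. Bento and Montanari [1] showed that several low-complexity algorithms fail when strengths exceed order $1/d$. Our failure concerns an exhaustive search with the exact likelihood.

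Section II sets up the problem and Section III states the results. Section IV collects preliminary facts, and Section V presents the two ideas behind the proofs. Section VI shows how well covariances separate models. Sections VII and VIII prove the main theorems.

## II. PROBLEM STATEMENT

A *model* is a symmetric $p\times p$ matrix $\theta$ with zero diagonal. It defines the distribution
$$
\mathbb P_\theta(x)=\frac1{Z(\theta)}\exp\Big\{\sum_{s<t}\theta_{st}x_sx_t\Big\},\qquad x\in\{-1,+1\}^p,
$$
with covariance matrix $\Sigma(\theta)=\mathbb E_\theta XX^T$. Its edges are the pairs with $\theta_{st}\ne0$, and its *width* is $\max_s\sum_t|\theta_{st}|$.

For symmetric matrices, $\langle A,A'\rangle=\sum_{s<t}A_{st}A'_{st}$ and $\|A\|^2=\langle A,A\rangle$. For any matrix, $A_s$ is row $s$, $\|A\|_\infty$ is the largest absolute entry, and
$$
\|A\|_{\rm row}=\max_s\|A_s\|_2 .
$$

The class $\mathcal G=\mathcal G_{d,p}(\lambda,\beta)$ consists of the models whose degrees are at most $d$ and whose edges satisfy $0<\lambda\le|\theta_{st}|\le\beta$. We write
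$$
B=d\beta .
$$
Every model in $\mathcal G$ has width at most $B$ and row norm at most $B/\sqrt d$. We bound each edge, as in [2], [20], whereas [18] bounds only the width.

We observe $n$ independent samples from $\theta^*\in\mathcal G$, whose edge set is $E$. Let $\hat\Sigma$ be the empirical mean of $XX^T$, and let $\xi=\hat\Sigma-\Sigma(\theta^*)$. The normalized log-likelihood is
$$
\ell(\theta)=\langle\theta,\hat\Sigma\rangle-\log Z(\theta).
$$
The *maximum likelihood (ML) decoder* returns the graph of a maximizer of $\ell$ over $\mathcal G$. We write $\operatorname{err}(\theta)$ for the number of pairs on which the graphs of $\theta$ and $\theta^*$ differ.

We also consider two variants. The $\ell_1$-penalized estimate $\hat\theta^\gamma$ maximizes the concave function $\ell(\theta)-\gamma\sum_{s<t}|\theta_{st}|$ over all models.

A model in $\mathcal G$ is *degree-optimal* if it maximizes $\ell$ among the models in $\mathcal G$ that have the same degree at every vertex. The ML estimate is degree-optimal. So is any maximizer over $\mathcal G$ of $\ell$ minus a penalty that depends on the model only through its degrees. This covers AIC, BIC and extended BIC, with any data-dependent tuning.

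## III. RESULTS

The first theorem gives the sufficiency part.

**Theorem 1.** *For every $B<1$ there are $d_0$ and $C$, depending only on $B$, with the following property. Let $d\ge d_0$, $\beta=B/d$, $\theta^*\in\mathcal G$ and $0<\delta<1$. If*
$$
n\ge\frac{C}{\lambda^2}\log\frac p\delta ,
$$
*then with probability at least $1-\delta$ both of the following hold, where $\gamma=4\sqrt{\log(p/\delta)/n}$.*

*(a) The maximizer $\hat\theta$ of $\ell$ over $\mathcal G$ is unique, has edge set $E$, and satisfies $\|\hat\theta-\theta^*\|_\infty\le C\gamma$.*

*(b) We have $\|\hat\theta^\gamma-\theta^*\|_\infty\le C\gamma$, and $E$ is the set of pairs with $|\hat\theta^\gamma_{st}|>\lambda/2$.*

The parameters $d$ and $\lambda$ may vary with $p$. When $B$ is below an absolute constant, the proof gives $d_0=1$. The lower bound of order $\lambda^{-2}\log p$ in [19] uses graphs with a single edge, so it applies to $\mathcal G$ and shows that the rate is optimal. In the scaling $\lambda\asymp1/d$ emphasized in [19], Theorem 1 gives $d^2\log p$. The bounds there are $d^3\log p$ for known parameters and $d^4\log p$ for unknown ones.

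The second theorem describes the other side of the transition.

**Theorem 2.** *For every $B>1$ there is $d_0$ with the following property. Let $d\ge d_0$, $\beta=B/d$ and $\lambda\le\beta/4$. There are $c,C>0$, depending on $B,d,\lambda$, such that for all large $p$:*

*(a) There is $\theta^*\in\mathcal G$ such that, for each $n$ with $C\le n\le cp$, with probability at least $1-e^{-cn}-C/p$, every degree-optimal $\hat\theta$ has*
$$
\operatorname{err}(\hat\theta)\ge cp/n .
$$

*(b) For every $\theta^*\in\mathcal G$ and $n\ge C\log p$, the ML estimate satisfies $\mathbb E\operatorname{err}(\hat\theta)\le Cp/n$.*

Under these assumptions, the worst-case expected number of errors of the ML decoder is $\Theta(p/n)$ for $C\log p\le n\le cp$, and exact recovery takes $\Theta(p)$ samples. The lower bound persists even if the decoder is told the degree of every vertex.

The transition is located asymptotically in $d$. We do not treat $B=1$ or determine an exact threshold for a fixed degree.

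## IV. PRELIMINARIES

### A. Properties of the divergence

For models $\theta,\theta'$, put
$$
\Delta=\theta'-\theta,\qquad F=\sum_{s<t}\Delta_{st}X_sX_t .
$$
The Kullback–Leibler divergence satisfies
$$
\ell(\theta')-\ell(\theta)=\langle\hat\Sigma-\Sigma(\theta),\Delta\rangle-D(\theta\|\theta'),\tag{1}
$$
$$
D(\theta\|\theta')=\int_0^1(1-u)\operatorname{Var}_{\theta+u\Delta}(F)\,du.\tag{2}
$$
The next lemma uses the matching idea of [18].

**Lemma 1.** *For $\theta,\theta'\in\mathcal G$, we have $D(\theta\|\theta')\ge c_1\|\Delta\|^2$, where $c_1=e^{-4B}/(16d^2)$.*

**Proof.** The union of the two graphs has degree at most $2d$. Greedy coloring splits its edges into at most $8d^2$ induced matchings, and one of them carries at least a $1/(8d^2)$ fraction of $\|\Delta\|^2$.

Under $\theta+u\Delta$, condition on all variables outside this matching. The matched pairs become independent, and each takes each of its four values with probability at least $e^{-4B}/4$. Comparison with the uniform distribution shows that the pair $(s,t)$ contributes at least $e^{-4B}\Delta_{st}^2$ to the conditional variance of $F$. Now use (2). $\square$

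**Lemma 2.** *Let $\theta$ be any model.*

*(a) For every vertex set $U$, $\sum_{s\in U,\,t\notin U}\theta_{st}\Sigma_{st}(\theta)\ge0$.*

*(b) For $g>0$, adding $g$ or $-g$ to $\theta_{st}$, with a suitable choice of sign, changes $\ell$ by at least $g|\hat\Sigma_{st}-\Sigma_{st}(\theta)|-g^2/2$.*

**Proof.** Negating the variables in $U$ negates the parameters across the cut. The divergence from $\theta$ to the resulting model is twice the sum in (a). Part (b) follows from (1), (2) and $\operatorname{Var}(X_sX_t)\le1$. $\square$

### B. Models of width less than one

For a function $f$ on $\{-1,+1\}^p$, write $f=f^{(t)}+x_t\partial_tf$, where $f^{(t)}$ and $\partial_tf$ do not depend on $x_t$. Then
$$
\partial_t(fg)=f^{(t)}\partial_tg+g^{(t)}\partial_tf=f\partial_tg+g\partial_tf-2x_t\,\partial_tf\,\partial_tg.\tag{3}
$$
Let $\delta_tf=\max|\partial_tf|$ and $\delta_{tu}f=\max|\partial_t\partial_uf|$. Define
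$$
S_1(f)=\sum_t\delta_tf,\qquad S_2(f)=\sum_{t\ne u}\delta_{tu}f,\qquad S=S_1+S_2 .
$$

Fix a model of width at most $b<1$, and put $Y_s=\theta_s\cdot X$. For smooth $\varphi$,
$$
\delta_t\varphi(Y_s)\le|\theta_{st}|\max|\varphi'|,\qquad
\delta_{tu}\varphi(Y_s)\le|\theta_{st}\theta_{su}|\max|\varphi''|,\tag{4}
$$
with maxima over $[-1,1]$.

As a tool, we allow an external field $y\in\mathbb R^p$, which reweights the distribution by $e^{y\cdot x}$. Given the other variables, $X_s$ has mean $m_s=\tanh(Y_s+y_s)$ and variance $v_s=1-m_s^2$. Hence
$$
\mathbb E[(X_s-m_s)g]=\mathbb E[v_s\partial_sg].\tag{5}
$$

Here and in Section VI, $C$ and the constants in $O(\cdot)$ depend only on $b$. The following lemma is Dobrushin's contraction argument (see [6]), carried to second differences. The Poisson equation is used in a similar way in [4].

**Lemma 3.** *For every field and every $f$,*
$$
\operatorname{Var}f\le\frac1{1-b}\sum_t\mathbb E(\partial_tf)^2.\tag{6}
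$$
*Moreover, there is $\psi$ with $S_1(\psi)\le CS_1(f)$ and $S(\psi)\le CS(f)$ such that, for all $g$,*
$$
\operatorname{Cov}(f,g)=\sum_t\mathbb E[v_t\,\partial_t\psi\,\partial_tg].\tag{7}
$$

**Proof.** Let $P_sf=f^{(s)}+m_s\partial_sf$ be the conditional expectation given all variables but $X_s$. It does not depend on $x_s$. By (3), (4) and $|m_s|\le1$, for distinct $s,t,u$,
$$
\begin{aligned}
\delta_t(P_sf)&\le\delta_tf+|\theta_{st}|\delta_sf,\\
\delta_{tu}(P_sf)&\le\delta_{tu}f+|\theta_{st}|\delta_{su}f+|\theta_{su}|\delta_{st}f+|\theta_{st}\theta_{su}|\delta_sf .
\end{aligned}
$$
For $P=p^{-1}\sum_sP_s$, summation gives
$$
S_1(Pf)\le\Big(1-\frac{1-b}p\Big)S_1(f),\qquad
S_2(Pf)\le\Big(1-\frac{2(1-b)}p\Big)S_2(f)+\frac{S_1(f)}p .
$$
Apply the first inequality to eigenfunctions of the self-adjoint operator $P$. It shows that $p(I-P)$ has spectral gap at least $1-b$. By (5), the bilinear form of $p(I-P)$ is $\sum_t\mathbb E[v_t\partial_tf\,\partial_tg]$. This proves (6).

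Take $\psi=p^{-1}\sum_{k\ge0}P^k(f-\mathbb Ef)$. Then $p(I-P)\psi=f-\mathbb Ef$, which gives (7). Summing the two recursions yields
$$
S_1(\psi)\le\frac{S_1(f)}{1-b},\qquad S_2(\psi)\le\frac{S_2(f)}{2(1-b)}+\frac{S_1(f)}{2(1-b)^2}.\qquad\square
$$

By (6), $\operatorname{Var}(a\cdot X)\le C\|a\|_2^2$ in every field. In zero field $\mathbb EX=0$. Integrating in the field therefore gives
$$
\mathbb Ee^{a\cdot X}\le e^{C\|a\|_2^2}\quad\text{if }y=0,\qquad
\mathbb E(a\cdot X)^2\le C\|a\|_2^2\quad\text{if }\|y\|_2\le1.\tag{8}
$$
In particular, $\mathbb E(a\cdot X)^4\le C\|a\|_2^4$ in zero field.

## V. TECHNIQUES

### A. Achievable number of samples

Strong concavity of $\ell$ controls the sum of squared errors over all edges. This sum is typically of order $|E|/n$, which says nothing about any one edge when $n\ll p$. We need an inequality that holds at a single vertex.

For weak interactions, $\Sigma(\theta)$ is close to $(I-\theta)^{-1}$. This is the mean field approximation (see [9]). For that matrix, a maximum principle gives the inequality we need.

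**Lemma 4.** *Let $\theta,\theta'$ have width at most $b<1$. Put $\Delta=\theta'-\theta$, $G=(I-\theta)^{-1}$ and $G'=(I-\theta')^{-1}$. Then some vertex $s$ satisfies*
$$
\Delta_s\cdot(G'-G)_s\ge\frac{1-b^2}{16}\|\Delta\|_{\rm row}^2 .
$$

**Proof.** Give $\mathbb R^p$ the inner product $[a,a']=a^TG'a'$, with norm $|\cdot|$. The eigenvalues of $G'$ are at least $1/2$.

Let $A=G\Delta$. Since $(I-\theta)A=\Delta$, we have $A_t-\Delta_t=\sum_u\theta_{tu}A_u$ for all $t$. Choose $s$ to maximize $|A_s|$. Then
$$
|A_t-\Delta_t|\le b|A_s|\qquad\text{for all }t.
$$
It follows that $|\Delta_t|\le2|A_s|$ for all $t$, so $\|\Delta\|_{\rm row}^2\le8|A_s|^2$. Taking $t=s$ and squaring gives $2[A_s,\Delta_s]\ge(1-b^2)|A_s|^2$. Finally, $G'-G=AG'$, so $[A_s,\Delta_s]=\Delta_s\cdot(G'-G)_s$. $\square$

To transfer this to Ising models, a small approximation error is not enough. The error must have a small Lipschitz constant in the row norm, uniformly in $p$. We prove this in Section VI.

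### B. Necessary number of samples

The following observation guides the construction in Section VIII. Suppose $X_u$ is independent of $(X_s,X_t)$, and $X_s,X_t$ have correlation $\rho>0$. The fitted coefficients of $X_u$ on $X_s$ and $X_t$ are negatively correlated. Their product, which acts as an interaction between $s$ and $t$, has mean of order $-\rho/n$.

We place order $p$ such vertices across a narrow cut of a model with long-range correlations. Their biases add up, as in the incidental parameter problem of Neyman and Scott [15]. Lemma 2(a) forbids a negative total across the cut, and the fit can compensate only by using wrong edges.

## VI. SEPARATION BETWEEN MODELS

The main result of this section needs no bound on the degrees.

**Theorem 3.** *For every $b<1$ there are $\varepsilon_0,C>0$ with the following property. Let $\theta,\theta'$ have width at most $b$ and row norm at most $\varepsilon\le\varepsilon_0$. Put $\Delta=\theta'-\theta$, $R=\Sigma(\theta')-\Sigma(\theta)$ and $K=\|\Delta\|_{\rm row}$. Then*

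*(i) $K^2\le C\max_s\Delta_s\cdot R_s$;*

*(ii) $\|R\|_{\rm row}\le CK$ and $\|R-\Delta\|_\infty\le C\varepsilon K$;*

*(iii) $D(\theta\|\theta')\ge\|\Delta\|^2/16$.*

For the next three lemmas, fix $\theta$ of width at most $b$ and row norm at most $\varepsilon\le1$. Let $\Delta$ be any symmetric matrix with zero diagonal, with $F$ and $K$ as above. Note that $\partial_tF=\Delta_t\cdot X$. Let $h=a\cdot X$, where $\|a\|_2\le1$. We write $\kappa(f_1,f_2,f_3)$ for the expected product of the three centered functions.

**Lemma 5.** *In any field with $\|y\|_2\le1$, and for every $f$,*
$$
|\operatorname{Cov}(F,f)|\le CKS_1(f),\qquad|\kappa(F,f,h)|\le CKS(f).
$$

**Proof.** By (8), $\mathbb E(\partial_tF)^2\le CK^2$, so (7) gives the first bound.

Let $\bar F,\bar h$ be the centered functions. By (7) and (3),
$$
\kappa(F,f,h)=\sum_t\mathbb E\big[v_t\partial_t\psi\,(\bar h-2a_tX_t)\,\partial_tF\big]+\sum_ta_t\mathbb E[\bar F\,v_t\partial_t\psi].
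$$
The first sum is $O(KS_1(\psi))$ by Cauchy–Schwarz. For the second, (3) and (4) give
$$
S_1(v_t\partial_t\psi)\le\delta_t\psi+\sum_{u\ne t}\delta_{tu}\psi .
$$
The first bound of the lemma then shows that the second sum is $O(KS(\psi))$. $\square$

We return to zero field. Put $\bar F=F-\mathbb EF$ and $\Lambda(f)=\mathbb E[\bar Ff]$. Thus $\Lambda(f)$ is the derivative of $\mathbb E_\theta f$ in the direction $\Delta$. If $f$ is odd, then $\Lambda(fh)=\kappa(F,f,h)$. Let $r(z)=\tanh z-z$, so that $m_s=Y_s+r(Y_s)$.

**Lemma 6.** *For all $s,t$, not necessarily distinct,*
$$
|\Lambda(r(Y_s)h)|\le C\sqrt\varepsilon\,K,\qquad|\Lambda(m_sm_t)|\le C\varepsilon K .
$$

**Proof.** Write $Y=Y_s$. Since $\|\theta_s\|_2\le\varepsilon$ and $S(m_t)\le2$, Lemma 5 gives $\Lambda(m_tY)=O(\varepsilon K)$. It remains to bound $\Lambda(r(Y)w)$ for $w=h$ and for $w=\tanh Y_t$.

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $r_0(z)=r(z)\chi(z/\sqrt\varepsilon)$. Then $r_0,r_0',r_0''$ are $O(\varepsilon^{3/2})$, $O(\varepsilon)$ and $O(\sqrt\varepsilon)$ respectively. Lemma 5 and (4) give
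$$
\Lambda(r_0(Y)h)=O(\sqrt\varepsilon K),\qquad\Lambda(r_0(Y)\tanh Y_t)=O(\varepsilon K).
$$

The difference $r-r_0$ has a part $r_+$ supported on $z\ge\sqrt\varepsilon$ and a part supported on $z\le-\sqrt\varepsilon$. By symmetry they contribute equally. We treat $r_+$ by a change of measure.

For $0\le u\le1/\varepsilon$, let the subscript $u$ refer to the field $u\theta_s$, whose norm is at most $1$. The quantities $\mathbb E_u\bar F$ and $\operatorname{Cov}_u(F,h)$ vanish at $u=0$. Their derivatives are $\operatorname{Cov}_u(F,Y)$ and $\kappa_u(F,Y,h)$, which are $O(K)$ by Lemma 5. Hence, at $u=1/\varepsilon$,
$$
|\mathbb E_u\bar F|+|\operatorname{Cov}_u(F,h)|\le CK/\varepsilon.\tag{9}
$$

Keep $u=1/\varepsilon$, and let $f=r_+(Y)e^{-Y/\varepsilon}$. By (4), $\max|f|+S(f)\le C\varepsilon^{-2}e^{-1/\sqrt\varepsilon}$. We have
$$
\Lambda(r_+(Y)w)=\mathbb E[e^{Y/\varepsilon}]\,\Big(\mathbb E_u\bar F\;\mathbb E_u[fw]+\operatorname{Cov}_u(F,fw)\Big).
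$$
The first factor is at most $C$ by (8). For $w=\tanh Y_t$, Lemma 5 bounds the covariance directly. For $w=h$, expand
$$
\operatorname{Cov}_u(F,fh)=\kappa_u(F,f,h)+\mathbb E_uf\,\operatorname{Cov}_u(F,h)+\mathbb E_uh\,\operatorname{Cov}_u(F,f).
$$
In both cases, (8), (9) and Lemma 5 give
$$
|\Lambda(r_+(Y)w)|\le CK\varepsilon^{-3}e^{-1/\sqrt\varepsilon}=O(\varepsilon K).\qquad\square
$$

**Lemma 7.** *Let $\dot\Sigma_{st}=\Lambda(X_sX_t)$ and $G=(I-\theta)^{-1}$. Then*
$$
\|\dot\Sigma-G\Delta G\|_{\rm row}\le C\sqrt\varepsilon\,K,\qquad\|\dot\Sigma-\Delta\|_\infty\le C\varepsilon K .
$$

**Proof.** We first compare $\Sigma=\Sigma(\theta)$ with $G$. By (5),
$$
\big((I-\theta)\Sigma-I\big)_{st}=-\mathbf 1\{s=t\}\,\mathbb Em_s^2+\mathbb E[r(Y_s)X_t].
$$
Here $\mathbb Em_s^2\le\mathbb EY_s^2\le C\varepsilon^2$. Also $|\partial_tr(Y_s)|\le|\theta_{st}|(|Y_s|+2\varepsilon)^2$, whose $L^2$ norm is at most $C\varepsilon^2|\theta_{st}|$. For a unit vector $a'$, (6) therefore gives
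$$
\operatorname{Var}\Big(\sum_sa'_sr(Y_s)\Big)\le C\varepsilon^4\sum_t\Big(\sum_s|\theta_{st}a'_s|\Big)^2\le C\varepsilon^4 .
$$
By Cauchy–Schwarz, $(I-\theta)\Sigma-I$ has operator norm $O(\varepsilon^2)$. Using also $G-I=\theta G$, we obtain
$$
\|\Sigma-G\|_{\rm op}\le C\varepsilon^2,\qquad\|\Sigma-I\|_{\rm row}\le C\varepsilon.\tag{10}
$$

Next write $X_s-Y_s=(X_s-m_s)+r(Y_s)$. By (5) and (3),
$$
\big((I-\theta)\dot\Sigma a\big)_s=\mathbb E[v_sh\,\partial_sF]+a_s\Lambda(v_s)-2a_s\mathbb E[v_sm_s\partial_sF]+\Lambda(r(Y_s)h).
$$
By Hölder's inequality and (8), the first term is $(\Delta\Sigma a)_s+O(\varepsilon^2K)$ and the third is $O(\varepsilon K)$. Since $\Lambda(v_s)=-\Lambda(m_s^2)$, Lemma 6 bounds the other two. As $a$ is arbitrary,
$$
\|(I-\theta)\dot\Sigma-\Delta\Sigma\|_{\rm row}\le C\sqrt\varepsilon K .
$$
By (10) we may replace $\Delta\Sigma$ by $\Delta G$. The absolute row sums of $G$ are at most $1/(1-b)$, so multiplying on the left by $G$ proves the first claim.

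For the second claim, let $s\ne t$ and write
$$
X_sX_t=(X_s-m_s)X_t+(X_t-m_t)m_s+m_sm_t .
$$
Apply $\Lambda$ to each term. By (5) and (10), the first gives
$$
\mathbb E[v_sX_t\partial_sF]=(\Delta\Sigma)_{st}+O(\varepsilon^2K)=\Delta_{st}+O(\varepsilon K).
$$
The second gives
$$
\mathbb E[v_t(m_s-2X_t\partial_tm_s)\partial_tF]+\Lambda(v_t\partial_tm_s).
$$
This is $O(\varepsilon K)$, because $\mathbb Em_s^2\le C\varepsilon^2$, $|\partial_tm_s|\le\varepsilon$ and $S_1(v_t\partial_tm_s)\le2\varepsilon$. The third is $O(\varepsilon K)$ by Lemma 6. $\square$

**Proof of Theorem 3.** Every model on the segment from $\theta$ to $\theta'$ satisfies the hypotheses of Lemma 7. The derivative of $(I-\theta)^{-1}$ in the direction $\Delta$ is $G\Delta G$. Integration therefore gives
$$
\|R-(G'-G)\|_{\rm row}\le C\sqrt\varepsilon K,\qquad\|R-\Delta\|_\infty\le C\varepsilon K .
$$
Since $G'-G=G\Delta G'$ has row norm $O(K)$, (ii) follows. For the vertex $s$ of Lemma 4,
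$$
\Delta_s\cdot R_s\ge\Big(\frac{1-b^2}{16}-C\sqrt\varepsilon\Big)K^2,
$$
which proves (i) when $\varepsilon_0$ is small.

For (iii), fix a model on the segment. Consider the linear map that sends a symmetric matrix $\Delta$ with zero diagonal to the off-diagonal part of $\dot\Sigma-G\Delta G$. It is self-adjoint for $\langle\cdot,\cdot\rangle$. Applying Lemma 7 to its eigenvectors shows that its eigenvalues are $O(\sqrt\varepsilon)$. The eigenvalues of $G$ are at least $1/2$, so for small $\varepsilon_0$,
$$
\operatorname{Var}F=\langle\Delta,\dot\Sigma\rangle\ge\big(\tfrac14-C\sqrt\varepsilon\big)\|\Delta\|^2\ge\tfrac18\|\Delta\|^2 .
$$
Now use (2). $\square$

## VII. PROOF OF THEOREM 1

Take $b=\max\{3/4,(1+B)/2\}$ and $\varepsilon=2B/\sqrt d$. Choose $d_0$ so that $\varepsilon\le\varepsilon_0$. Then Theorem 3 applies to any two models in $\mathcal G$, and $\varepsilon\sqrt d\le2$. Constants in this section depend only on $B$.

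By Hoeffding's inequality and a union bound, $\|\xi\|_\infty\le\gamma/2$ with probability at least $1-\delta$. We work on this event. By enlarging the constant in the sample size, we may take $\gamma/\lambda$ as small as needed. Since $\lambda\le B/d$, the ratio $\gamma d/B$ is then small too.

### A. The maximum likelihood decoder

Let $\tilde\theta$ maximize $\ell$ among the models in $\mathcal G$ that have the same edges and signs as $\theta^*$. This set is a product of intervals. Put
$$
\Delta=\tilde\theta-\theta^*,\qquad R=\Sigma(\tilde\theta)-\Sigma(\theta^*),\qquad K=\|\Delta\|_{\rm row}.
$$
The gradient of $\ell$ at $\tilde\theta$ is $\Gamma=\xi-R$. For $e\in E$ and every $z$ in the interval of $e$, optimality gives
$$
\Gamma_e(z-\tilde\theta_e)\le0.\tag{11}
$$
Taking $z=\theta^*_e$, we get $\Delta_eR_e\le\Delta_e\xi_e\le\gamma|\Delta_e|$. Hence $\Delta_s\cdot R_s\le\gamma\sqrt d\,K$ for every $s$.

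Theorem 3(i) gives $K\le C\gamma\sqrt d$, and then (ii) gives $\|R-\Delta\|_\infty\le C\gamma$. Therefore
$$
\Delta_e^2\le\Delta_eR_e+C\gamma|\Delta_e|\le(C+1)\gamma|\Delta_e| .
$$
So $\|\Delta\|_\infty$, $\|R\|_\infty$ and $\|\Gamma\|_\infty$ are all $O(\gamma)$. In particular, we may assume $\|\Gamma\|_\infty\le\lambda/32$.

Now let $\theta\in\mathcal G$ be arbitrary, and put $A=\theta-\tilde\theta$. By (1) and Theorem 3(iii),
$$
\ell(\theta)-\ell(\tilde\theta)\le\sum_e\Big(\Gamma_eA_e-\frac{A_e^2}{16}\Big),
$$
where the sum is over all pairs. If $\theta_e$ and $\theta_e^*$ have the same sign, or both vanish, then $\Gamma_eA_e\le0$, by (11) or because $A_e=0$. Otherwise $|A_e|\ge\lambda$, so $\Gamma_eA_e\le A_e^2/32$. Thus
$$
\ell(\theta)\le\ell(\tilde\theta)-\tfrac1{32}\|\theta-\tilde\theta\|^2 .
$$
Hence $\tilde\theta$ is the unique maximizer over $\mathcal G$, which proves (a).

### B. The penalized likelihood

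This estimate is unconstrained, so we must first show that Theorem 3 applies to it. For $0\le u\le1$, let $\theta(u)$ maximize
$$
\langle\theta,\Sigma(\theta^*)+u\xi\rangle-\log Z(\theta)-u\gamma\sum_e|\theta_e| .
$$
This objective is a convex combination of those at $u=0$ and $u=1$. Both are strictly concave and tend to $-\infty$ at infinity. Hence $\theta(u)$ is unique and continuous in $u$, with $\theta(0)=\theta^*$ and $\theta(1)=\hat\theta^\gamma$.

Define $\Delta,R,K$ from $\theta(u)$ and $\theta^*$ as before. The optimality conditions give $\|R\|_\infty\le2u\gamma$, and $\Delta_eR_e\le-u\gamma|\Delta_e|/2$ for $e\notin E$. So, for every $s$,
$$
\Delta_s\cdot R_s\le2u\gamma\sqrt d\,K-\frac{u\gamma}2\sum_{t:(s,t)\notin E}|\Delta_{st}|.\tag{12}
$$

Suppose that $u>0$ and that $\theta(u)$ has width at most $b$ and row norm at most $\varepsilon$. Theorem 3(i) and (12) give $K\le Cu\gamma\sqrt d$. By (ii), $|\Delta_s\cdot R_s|\le CK^2$, so the last sum in (12) is $O(\gamma d)$. The corresponding sum over true edges is at most $\sqrt d\,K=O(\gamma d)$.

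It follows that $\theta(u)$ has width at most $B+C\gamma d<b$ and row norm at most $(B+C\gamma d)/\sqrt d<\varepsilon$. Both inequalities are strict, and they also hold at $u=0$. By continuity, the supposition holds for all $u\le1$.

At $u=1$, Theorem 3(ii) gives $\|\Delta\|_\infty\le2\gamma+C\varepsilon K=O(\gamma)$. This is less than $\lambda/2$, which proves (b). $\square$

## VIII. PROOF OF THEOREM 2

In this section $\rho_0$ and $C_B$ depend only on $B$. Other constants may also depend on $d$ and $\lambda$. We take $d$ large in terms of $B$, and then $p$ large.

### A. The model

Let $L=\lfloor d/2\rfloor$, let $N$ be the largest even integer at most $p/4$, and let $T=\lfloor N/L\rfloor-1$.

A *backbone* is built from two copies, called layers, of a $(d-1)$-regular graph on $N$ vertices. In each layer choose disjoint blocks of $L$ vertices, numbered $0,\dots,T$. Join the two blocks numbered $0$ by a perfect matching, whose edges we call bridges. For $1\le i\le T$, add a vertex $s_i$ adjacent to block $i$ of the first layer, and a vertex $t_i$ adjacent to block $i$ of the second. Every edge has parameter $\beta$.

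**Lemma 8.** *There is $\rho_0>0$, depending only on $B$, such that some backbone satisfies $T^{-1}\sum_i\mathbb EX_{s_i}X_{t_i}\ge\rho_0$.*

**Proof.** Put $\tau=\tanh\beta$. We use two known facts.

First, if all edges have parameter $\beta$, then $\mathbb EX_sX_t$ is at least the probability that $s$ and $t$ are connected when edges are kept independently with probability $\tau$ [7, Theorems 1.16 and 3.21].

Second, suppose $(d-2)\tau>1$. Then this percolation on a random $(d-1)$-regular graph has, with probability tending to one, a cluster of $(a_d+o(1))N$ vertices [16]. Here $a_d$ is the probability that the root of the $(d-1)$-regular tree lies in an infinite cluster.

As $d\to\infty$, $a_d$ tends to the survival probability of a Poisson$(B)$ branching process, which is positive. So for some $a>0$ depending only on $B$, we can fix a regular graph that has a cluster of at least $aN$ vertices with probability at least $1/2$. Use it for both layers, and choose the blocks and the matching uniformly at random.

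With probability at least $1/4$, both layers have such a cluster. Given these clusters, consider the event that kept edges join $s_i$ to the first, $t_i$ to the second, and the two clusters to each other. Its probability is at least
$$
\big(1-(1-a^2\tau)^L\big)^3-o(1)
$$
as $N\to\infty$. Since $L\tau\to B/2$ as $d\to\infty$, this is bounded below in terms of $B$. Average over $i$, and fix a choice of blocks and matching that does at least as well as the mean. $\square$

Fix such a backbone. Put
$$
g=0.9\beta,\qquad M=\Big\lfloor\frac1{3\beta}\Big\rfloor,\qquad g'=M\operatorname{artanh}(\tanh^2g).
$$
Then $M\le d/3$. Also $g'/\beta\to0.27$ as $d\to\infty$, so $\beta/4<g'<\beta$.

A *link* between two vertices consists of a direct edge with parameter $-g'$ and $M$ paths of length two. The paths pass through new vertices, and their edges have parameter $g$. Summing out the middle of a path with parameters $g_1,g_2$ produces the interaction $\operatorname{artanh}(\tanh g_1\tanh g_2)$ between its ends. The total interaction of a link is therefore zero.

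*Gadget* $i$ consists of:

- a new vertex $u_i$, with links from $u_i$ to $s_i$ and to $t_i$;
- two new leaves, attached to $s_i$ and $t_i$ respectively with parameter $g$.

Let $\theta^*$ be the backbone together with all $T$ gadgets. It uses at most $2N+T(2M+5)\le p$ vertices, and we leave the others isolated. Layer vertices have degree at most $d$, the vertices $s_i,t_i$ have degree $L+M+2\le d$, and $u_i$ has degree $2M+2\le d$. Hence $\theta^*\in\mathcal G$.

Because the links cancel, the gadgets do not change the distribution of the backbone. Given the backbone variables, the gadgets are independent and $X_{u_i}$ is uniform. Thus $X_{s_i}X_{u_i}$ and $X_{u_i}X_{t_i}$ are each uniform. By symmetry under a global sign change, the law of the edge products within a link depends only on the product of its ends. Consequently:

($*$) *If a gadget has its true edges and parameters, then the product along each of its edges has a constant conditional mean, given all variables other than its new vertices.*

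### B. The fit on one gadget

Let $\xi^i$ be the restriction of $\xi$ to the edges of gadget $i$. Put
$$
x_i=\hat\Sigma_{s_iu_i},\qquad y_i=\hat\Sigma_{u_it_i},\qquad\rho_i=\hat\Sigma_{s_it_i}.
$$
The first two have mean zero, so they are coordinates of $\xi^i$. For $|k|<1$, define
$$
q_k(x,y)=\frac{k(x-ky)(y-kx)}{(1-k^2)^2}.
$$
Let $Q_i=q_{\rho_i}(x_i,y_i)$ if $|\rho_i|\le(1+\tanh B)/2$, and let $Q_i=-x_i^2$ otherwise.

Let $\hat\theta$ be degree-optimal. Call gadget $i$ *intact* if the graphs of $\hat\theta$ and $\theta^*$ agree on $(s_i,t_i)$ and on every pair containing one of its new vertices. At most $2\operatorname{err}(\hat\theta)$ gadgets are not intact.

Under $\hat\theta$, summing out the new vertices of an intact gadget leaves an interaction $J_i$ between $s_i$ and $t_i$. Let $w_i=\Sigma_{s_it_i}(\hat\theta)$.

**Lemma 9.** *There are constants $C_B$ and $C_1$ such that every intact gadget satisfies*
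$$
J_iw_i\le W_i:=Q_i+C_B\beta(x_i^2+y_i^2)+C_1\|\xi^i\|_2^4 .
$$

**Proof.** Drop the index $i$ from the vertices and scalars, and put $\eta=\|\xi^i\|_2$. Both $Jw$ and $Q$ are bounded. By choosing $C_1$ large, we may therefore assume that $\eta$ is below any given positive constant.

Let $\alpha,\alpha'$ be the hyperbolic tangents of the total fitted interactions of the two links. Then $J=\operatorname{artanh}(\alpha\alpha')$. Let $k$ be the correlation of $X_s$ and $X_t$ in $\hat\theta$ with the edges of this gadget deleted. The width bound gives $|k|\le\tanh B$.

Under $\hat\theta$, the pair $(z,z')=(X_sX_u,X_uX_t)$ has probabilities proportional to $(1+\alpha z)(1+\alpha'z')(1+kzz')$. Hence
$$
\Sigma_{su}(\hat\theta)=\frac{\alpha+k\alpha'}{1+k\alpha\alpha'},\qquad
\Sigma_{ut}(\hat\theta)=\frac{\alpha'+k\alpha}{1+k\alpha\alpha'},\qquad
w=\frac{k+\alpha\alpha'}{1+k\alpha\alpha'}.\tag{13}
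$$

*Resetting the gadget.* Let $\theta^\circ$ be $\hat\theta$ with this gadget restored to its true parameters. It has the same graph as $\hat\theta$. By ($*$), the gradient of $\ell$ at $\theta^\circ$ in the gadget coordinates is $\xi^i$. Degree-optimality, (1) and Lemma 1 give
$$
0\le\ell(\hat\theta)-\ell(\theta^\circ)\le\eta\|\hat\theta-\theta^\circ\|-c_1\|\hat\theta-\theta^\circ\|^2\le\frac{\eta^2}{4c_1}.\tag{14}
$$
Thus $\|\hat\theta-\theta^\circ\|\le\eta/c_1$, and so $\alpha,\alpha'=O(\eta)$.

For small $\eta$, the two direct edges have magnitudes strictly between $\lambda$ and $\beta$. The derivatives of $\ell$ in these coordinates must vanish, so $\Sigma_{su}(\hat\theta)=x$ and $\Sigma_{ut}(\hat\theta)=y$. Solving (13), we find
$$
\alpha=\frac{x-ky}{1-k^2}+O(\eta^3),\qquad\alpha'=\frac{y-kx}{1-k^2}+O(\eta^3).
$$
Therefore
$$
Jw=k\alpha\alpha'+O(\eta^4)=q_k(x,y)+O(\eta^4).\tag{15}
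$$

*Exchanging two edges.* Starting from $\theta^\circ$, delete the two leaf edges. Then insert the edge $(s,t)$ and an edge between the two leaves. Give both magnitude $g$, with signs chosen as in Lemma 2(b). The result lies in $\mathcal G$ and has the same degrees as $\hat\theta$.

If $\eta\le g$, each deletion changes $\ell$ by at least $\log\cosh g-g(\tanh g+\eta)\ge-2g^2$. After the deletions, the correlation of $X_s$ and $X_t$ is $k$. The two insertions then change $\ell$ by at least $g|\rho-k|-g^2$.

By degree-optimality and (14), $g|\rho-k|-5g^2\le\eta^2/(4c_1)$. For small $\eta$ this gives
$$
|\rho-k|\le6g\le6\beta .
$$
For large $d$, it follows that $|\rho|\le(1+\tanh B)/2$, and hence that
$$
|q_k(x,y)-q_\rho(x,y)|\le C_B\beta(x^2+y^2).
$$
Together with (15), this proves the lemma. $\square$

### C. Proof of part (a)

The variables $W_i$ depend on the data but not on the choice of $\hat\theta$. Condition on the backbone variables in all $n$ samples. This fixes the $\rho_i$ and makes the $W_i$ independent.

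By ($*$), each $\xi^i$ is an average of $n$ independent, centered, bounded vectors of fixed dimension. Its fourth and eighth moments are therefore $O(n^{-2})$ and $O(n^{-4})$. Since the samples of $X_{u_i}$ are independent and uniform,
$$
\mathbb Ex_i^2=\mathbb Ey_i^2=\frac1n,\qquad\mathbb Ex_iy_i=\frac{\rho_i}n .
$$
When $|\rho_i|<1$, this gives
$$
\mathbb E\,q_{\rho_i}(x_i,y_i)=\frac{\rho_i\big((1+\rho_i^2)\rho_i-2\rho_i\big)}{n(1-\rho_i^2)^2}=-\frac{\rho_i^2}{n(1-\rho_i^2)} .
$$
So $\mathbb EQ_i\le-\rho_i^2/n$ in both cases of its definition. Still conditionally,
$$
\mathbb EW_i\le\frac1n\Big(-\rho_i^2+2C_B\beta+\frac Cn\Big),\qquad\operatorname{Var}W_i\le\frac C{n^2}.
$$

The quantity $T^{-1}\sum_i\rho_i$ is an average of $n$ independent variables in $[-1,1]$, with mean at least $\rho_0$. Except with probability $e^{-n\rho_0^2/8}$, it is at least $\rho_0/2$, and then $T^{-1}\sum_i\rho_i^2\ge\rho_0^2/4$.

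Choose $d_0$ so that $2C_B\beta\le\rho_0^2/16$. This is possible because $C_B$ and $\rho_0$ do not depend on $d$. Then require $n$ large enough that $C/n\le\rho_0^2/16$. By Chebyshev's inequality,
$$
\sum_{i=1}^TW_i\le-\frac{\rho_0^2T}{16n}\tag{16}
$$
with probability at least $1-e^{-n\rho_0^2/8}-C/T$.

Suppose (16) holds, and let $\hat\theta$ be degree-optimal. Sum out the new vertices of all intact gadgets. This leaves a zero-field Ising model. Apply Lemma 2(a) to it, with $U$ consisting of the first layer and all the $s_i$. The interactions across this cut are:

- the $J_i$ of the intact gadgets;
- the bridges, of total magnitude at most $B$;
- true gadget edges at $s_i$ when gadget $i$ is not intact, of total magnitude at most $B$ for each such $i$;
- at most $\operatorname{err}(\hat\theta)$ false edges, each of magnitude at most $\beta$.

The $W_i$ are bounded, so Lemma 9 gives
$$
0\le\sum_{i\text{ intact}}J_iw_i+B+3B\operatorname{err}(\hat\theta)\le\sum_{i=1}^TW_i+C\big(1+\operatorname{err}(\hat\theta)\big).
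$$
Since $T$ is proportional to $p$, (16) yields $\operatorname{err}(\hat\theta)\ge c'p/n-1$ for some $c'>0$. For $n\le c'p/2$, this is at least $c'p/(2n)$.

### D. Proof of part (b)

Let $\hat\theta$ be an ML estimate, and put $\Delta=\hat\theta-\theta^*$. By (1) and Lemma 1,
$$
0\le\sum_e\big(\xi_e\Delta_e-c_1\Delta_e^2\big).
$$
Suppose $\|\xi\|_\infty\le c_1\lambda/2$. A wrong pair has $|\Delta_e|\ge\lambda$, so it contributes at most $-c_1\lambda^2/2$. Any other true edge contributes at most $\xi_e^2/(4c_1)$, and the remaining pairs contribute zero. Hence
$$
\operatorname{err}(\hat\theta)\le\frac1{2c_1^2\lambda^2}\sum_{e\in E}\xi_e^2 .
$$
The right side has expectation $O(p/n)$. The supposition fails with probability at most $p^2e^{-nc_1^2\lambda^2/8}$, which is $O(1/n)$ for $n\ge C\log p$. Since $\operatorname{err}(\hat\theta)\le pd$ always, the theorem follows. $\square$
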